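# The value of watching the cascades when balancing information exposure

Claude

*Autonomous unpublished manuscript*

## Abstract

Two opposing campaigns that spread in a social network can leave most users exposed to only one side. Garimella, Gionis, Parotsidis and Tatti proposed to add $k$ seeds so that many users see both campaigns or neither. They gave constant-factor approximations to the best seeding that is fixed in advance.

In this paper we ask how far that benchmark can be surpassed by a platform that first watches the campaigns spread. If the campaigns propagate independently, watching gains a factor of at most 6. If they share their coin flips, which is the *correlated* setting of Garimella et al., the largest possible gain on $n$ vertices is $(n/k)^{1/3}$, up to a factor $O(\log^2 n)$, for every $1\le k\le n$.

The lower bound uses only the first round of one campaign. The upper bound holds even for a platform that knows every coin flip. It follows from a prophet inequality for the independent-cascade model on arbitrary directed graphs, which is itself tight up to logarithmic factors.

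## 1 Introduction

Users of social media often meet only one side of a controversy. Garimella et al. [11] treat this as a seeding problem. Two campaigns spread from given initial seeds according to the independent-cascade model. A central agent adds $k$ seeds to maximize the expected number of *balanced* users, those reached by both campaigns or by neither. Their algorithm Cover achieves a $(1-1/e)/2$ fraction of the optimum, and their algorithms Common and Hedge do so for correlated campaigns and even budgets.

These algorithms, and the optimum they are compared with, commit to their seeds before anything has propagated. However, a platform typically intervenes in a discussion that is already under way. Consider two examples.

**Example 1:** A platform logs every repost. Before it promotes an article for one side, it knows how both sides have spread so far.

**Example 2:** An outside organization has no logs. It learns only which users ended up seeing which side.

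It is not clear that such knowledge should matter much. A user whose initial exposure is uncertain is balanced with good probability even if nothing is done. Large gains are thus possible only if the final exposure of almost every user is predictable. We show that large gains occur nevertheless, because one campaign can reveal the edges along which the other would travel.

Our results compare an informed platform with the *exact* optimum of [11].

- For independent campaigns, watching the initial cascades gains a factor of at most 6 (Proposition 5).
- For correlated campaigns, it can gain a factor $\Omega((n/k)^{1/3})$. This happens in acyclic networks of out-degree at most two, and it suffices to see who is reached in the first round (Proposition 2).
- For correlated campaigns, the final exposures alone can gain a factor $\Omega((n/k)^{1/4})$ (Proposition 3). We do not know whether this exponent is optimal.
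- In both settings, no information about the coin flips gains more than $O((n/k)^{1/3}\log^2 n)$ (Proposition 6). Hence the exponent $1/3$ is exact.

The last item is the main technical result. It applies also to ordinary influence maximization.

## 2 Related Work

**Balancing exposure.** Becker et al. [2] extend the problem of [11] to more campaigns. They give a constant-factor approximation in the correlated setting, and conditional hardness results in the heterogeneous setting when a user needs at least three campaigns. Tu et al. [18] maximize the number of users who see both campaigns. In these works the seeds are fixed in advance.

**Adaptive seeding.** Golovin and Krause [12] study a single campaign whose seeds are chosen one by one, each after the cascades of the earlier seeds are seen. Chen and Peng [6] bound the resulting adaptivity gap by a constant on several graph classes, and D'Angelo et al. [7] bound it by $\lceil n^{1/3}\rceil$ on all graphs. See de Azevedo and Hennebelle [8] for recent work on this gap. Such a policy never learns an edge that a later seed could still use, and for $k=1$ it gains nothing. Despite the common exponent, the bound of [7] therefore does not apply to our question.

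**Fluctuations of cascades.** Suppose that every vertex has expected spread at most $\theta$. The tree-graph method of Aizenman and Newman [1] bounds the largest cascade by $O(\theta^2\log n)$. For one seed this limits the value of foresight to about $\sqrt n$. In *undirected* graphs every vertex of a large cluster reaches the whole cluster, which improves the limit to about $n^{1/3}$. This reasoning is familiar from critical random graphs [4], but it is not available for directed reachability.

Sadeh et al. [16] bound the variance of a cascade in terms of its number of rounds, and Spaeh et al. [17] give a tail bound with the same parameter. The number of rounds can be linear in $n$.

**Techniques.** Our examples fold the critical binary tree, used in [16] for a variance lower bound, into a narrow layered graph. Our upper bound uses reverse searches from sampled vertices, as in Borgs et al. [3]. It compares two percolation measures through the relative entropy of a search, an idea used for critical exponents by Dewan and Muirhead [9] and Hutchcroft [14]. Bounding the effect of one activation by the largest expected spread appears in [16].

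## 3 Problem Definition

**Preliminaries:** An instance consists of a directed graph $G=(V,E,p_1,p_2)$ with $n$ vertices, initial seed sets $I_1,I_2$, and a budget $1\le k\le n$. We use the live-edge form of the independent-cascade model [15]. For campaign $i$, each edge $e$ is *live* with probability $p_i(e)$, independently of the other edges. We write $r_i(S)$ for the set of vertices reachable from $S$ by live edges, including $S$. A campaign advances by one edge per round.

In the *heterogeneous* setting the two sets of live edges are independent. In the *correlated* setting $p_1=p_2$ and the two sets coincide: each edge has one coin, which serves both campaigns whenever they arrive.

A pair $(S_1,S_2)$ is *feasible* if $|S_1|+|S_2|\le k$. Its number of balanced vertices is the random variable
$$
\mathrm{bal}(S_1,S_2)=\bigl|V\setminus\bigl(r_1(I_1\cup S_1)\,\triangle\, r_2(I_2\cup S_2)\bigr)\bigr| .
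$$
The objective of [11] is $\Phi=\mathbb E[\mathrm{bal}]$. We denote its maximum over feasible pairs by $\mathrm{OPT}$.

**Observations:** A *policy* maps an observation to a feasible pair. We consider the largest value of $\mathbb E[\mathrm{bal}]$ over policies for three observations.

- $\mathrm{LATE}$: the policy sees the sets $r_1(I_1)$ and $r_2(I_2)$.
- $\mathrm{WATCH}$: for each campaign $i$, it also sees which edges with tail in $r_i(I_i)$ are live for that campaign.
- $\mathrm{PROPHET}$: it sees all live edges of both campaigns.

Clearly $\mathrm{OPT}\le\mathrm{LATE}\le\mathrm{WATCH}\le\mathrm{PROPHET}$.

**Problem 3.1.** *Given $n$ and $k$, how large can $\mathrm{WATCH}/\mathrm{OPT}$ be in each of the two settings?*

This gain can be collected efficiently, up to a constant. Conditioning on the observation sets the probabilities of the observed edges to 0 or 1, which gives another instance of the same problem. Running Cover on it yields $(1-1/e)/2$ of $\mathrm{WATCH}$, up to sampling error.

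**Tools:** We repeatedly use the following property of a single cascade.

> **(F)** Suppose that a reached set $R=r(S)$ is exposed by examining the edges with tail in $R$. Then the other edges keep their original independent distribution. Moreover, every live path that ends outside $R$ avoids $R$.

We also use three standard facts.

- *Harris' inequality* [13]: under a product measure, two increasing events are nonnegatively correlated, and so are two decreasing events.
- *The Paley–Zygmund inequality*: $\Pr[D\ge\frac12\mathbb E D]\ge(\mathbb ED)^2/(4\,\mathbb ED^2)$ for $D\ge0$.
- *Relative entropy* obeys the chain rule and the data-processing inequality, and for every function $Y$ on a finite space [5, 10],
$$
\mathbb E_P[Y]\le \mathrm{KL}(P\,\|\,Q)+\ln\mathbb E_Q[e^Y].\tag{1}
$$

## 4 Examples yielding polynomial gains

In this section we build networks in which every seed is poor on average, but some seed is likely to be very good. We then let the second campaign reveal that seed.

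**A critical layered graph:** Fix an integer $\tau\ge1$. Consider a graph $H$ with layers $0,\dots,2\tau$, each of $w=6\tau^2$ nodes, so at most $18\tau^3$ nodes in all. Every node outside the last layer has two *successors* in the next layer, possibly equal. Each node is *open* independently with probability $1/2$.

Let $C(u)$ be the set of nodes reachable from $u$ by a path whose nodes, except possibly the last, are open. There are at most $2^t$ paths of length $t$ from $u$, and each qualifies with probability $2^{-t}$. Hence
$$
\mathbb E|C(u)|\le 2\tau+1\le3\tau .\tag{2}
$$

**Lemma 1.** *The successors can be chosen so that $\max_u|C(u)|\ge\tau^2/30$ with probability at least $1/2700$.*

*Proof.* Draw all successors independently and uniformly. By averaging, it suffices to prove the bound for this random graph.

Fix distinct nodes $u_1,\dots,u_\tau$ in layer 0, and let $Z_t$ count the nodes of $\bigcup_iC(u_i)$ in layer $t$. Given $Z_t=z$, the open nodes among them make $b$ successor draws, where $b/2$ is binomial with parameters $z$ and $1/2$. Thus $\mathbb Eb=z$ and $\mathbb Eb^2=z^2+z$. The number $Z_{t+1}$ of distinct draws is at most $b$, and at least $b$ minus the number of coinciding pairs. Therefore
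$$
z-\frac{z^2}{2w}\le\mathbb E[Z_{t+1}\mid Z_t=z]\le z,\qquad \mathbb E[Z_{t+1}^2\mid Z_t=z]\le z^2+z .
$$
Since $Z_0=\tau$, for $t\le2\tau$ we obtain in turn
$$
\mathbb EZ_t\le\tau,\qquad \mathbb EZ_t^2\le3\tau^2,\qquad \mathbb EZ_t\ge\tau-2\tau\cdot\frac{3\tau^2}{2w}=\frac\tau2 .
$$
So $U=\sum_{t=\tau+1}^{2\tau}Z_t$ satisfies $\mathbb EU\ge\tau^2/2$ and $\mathbb EU^2\le3\tau^4$.

Now expose $C(u_1),C(u_2),\dots$ in order, revealing the state and the successors of each node found. Let $D_i$ count the nodes beyond layer $\tau$ that are first found in $C(u_i)$. Then $\sum_iD_i=U$.

A new node is reached from $u_i$ through new nodes only. Given the earlier exposures, the new nodes are thus dominated, layer by layer, by a branching process with 0 or 2 children, each with probability $1/2$. Its probability $s_t$ of reaching generation $t$ satisfies $s_0=1$ and $s_{t+1}=s_t-s_t^2/2$, so $1/s_{t+1}\ge1/s_t+1/2$. Consequently, $D_i>0$ has conditional probability at most $2/(\tau+2)$.

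Let $D$ be the last nonzero $D_i$, or 0 if there is none. Then
$$
\mathbb ED=\sum_i\mathbb E\bigl[D_i\,\mathbf 1\{D_j=0\text{ for all }j>i\}\bigr]\ge\Bigl(\frac{\tau}{\tau+2}\Bigr)^{\tau}\mathbb EU\ge\frac{\tau^2}{2e^2}\ge\frac{\tau^2}{15}.
$$
Also $\mathbb ED^2\le\mathbb EU^2\le3\tau^4$ and $D\le\max_u|C(u)|$. The Paley–Zygmund inequality completes the proof. ∎

We turn the graph of Lemma 1 into a network, called the *core*. Each node $u$ becomes two vertices $u^-$ and $u^+$. The edge $(u^-,u^+)$ has probability $1/2$, and $u$ is open when this edge is live. For each successor $v$ of $u$, the edge $(u^+,v^-)$ has probability 1. Thus $u^-$ reaches $v^-$ exactly when $v\in C(u)$.

**Construction 1: watch the first round.** Here the second campaign surely reaches everyone, but its timing reveals all the coins.

**Proposition 2.** *For all $n\ge72k$ there is a correlated instance with*
$$
\mathrm{WATCH}\ge\Omega\bigl((n/k)^{1/3}\bigr)\cdot\mathrm{OPT}.
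$$
*The graph is acyclic, has out-degree at most two, and has probabilities in $\{1/2,1\}$. The policy uses only the set of vertices that campaign 2 reaches in its first round.*

*Proof.* Let $\tau=\lfloor(n/(72k))^{1/3}\rfloor$. For each node $u$, add to the core two vertices $a_u,b_u$ and edges $(a_u,b_u)$ and $(b_u,u^+)$ of probability 1. The result has at most $72\tau^3$ vertices. Take $k$ disjoint copies, and pad with isolated vertices to reach $n$. Let $I_1=\emptyset$, and let $I_2$ consist of all $u^-$, all $a_u$, and the isolated vertices.

Campaign 2 reaches every vertex, so $\mathrm{bal}(S_1,S_2)=|r_1(S_1)|$. By (2), a vertex $u^-$ reaches at most $6\tau$ vertices in expectation. Any other vertex reaches at most $3+2\cdot6\tau\le15\tau$. Hence $\mathrm{OPT}\le15k\tau$.

The path from $a_u$ needs two rounds, so campaign 2 reaches $u^+$ in the first round exactly when $u$ is open. The policy can therefore compute every $C(u)$. In each copy it finds a node $u$ with largest $|C(u)|$ and adds $u^-$ to $S_1$. By Lemma 1 its value is $\Omega(k\tau^2)$. ∎

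**Construction 2: look only at the end.** Without timing, a failed edge must leave some vertex unexposed in order to be noticed. Such vertices are balanced for free, so we outweigh them with a large audience.

**Proposition 3.** *For all $n\ge37k$ there is a correlated instance with $\mathrm{LATE}\ge\Omega((n/k)^{1/4})\cdot\mathrm{OPT}$.*

*Proof.* Let $\tau=\lfloor(n/(37k))^{1/4}\rfloor$. Add to the core an *audience* of $\tau^4$ vertices, with an edge of probability $\tau^{-2}$ from every $u^-$ to every audience vertex. The result has at most $37\tau^4$ vertices. Take $k$ copies and pad as before. Let $I_1=\emptyset$, and let $I_2$ contain all vertices except the $u^+$.

There are at most $36k\tau^3$ core vertices. Any other vertex is balanced only if campaign 1 reaches it. By (2), a seed reaches in expectation at most $6\tau$ vertices $u^-$, and so at most $6\tau^3+1$ vertices outside the cores. Hence $\mathrm{OPT}\le43k\tau^3$.

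The set $r_2(I_2)$ tells exactly which nodes are open, and it is independent of the edges into the audiences. Choose the seeds as in Proposition 2. In each copy, with probability at least $1/2700$, the seed reaches at least $\tau^2/30$ vertices $u^-$. It then reaches each audience vertex with probability at least $1-e^{-1/30}$. Hence $\mathrm{LATE}=\Omega(k\tau^4)$. ∎

## 5 Upper bounds on the gain

In this section we show that the examples need correlated campaigns, and that the exponent in Proposition 2 cannot be increased.

**Reducing to one campaign:** Write $\alpha_i(v)=\Pr[v\in r_i(I_i)]$. Partition $V$ into
$$
T_1=\{v:\alpha_2(v)\ge\tfrac12\},\qquad T_2=\{v\notin T_1:\alpha_1(v)\ge\tfrac12\},\qquad T_0=V\setminus(T_1\cup T_2).
$$
We regard $T_i$ as the targets of campaign $i$. For $i=1,2$, let $\sigma_i=\max_{|S|\le k}\mathbb E|r_i(S)\cap T_i|$.

**Lemma 4.** *In both settings $\sigma_1,\sigma_2\le2\,\mathrm{OPT}$. Moreover, every random pair $(S_1,S_2)$, however it depends on the coins, satisfies*
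$$
\mathbb E[\mathrm{bal}(S_1,S_2)]\le2\,\mathrm{OPT}+\sum_{i=1,2}\mathbb E\bigl|(T_i\cap r_i(S_i))\setminus r_i(I_i)\bigr| .
$$

*Proof.* For fixed sets $A$ and $A'$, the events $v\in r_1(A)$ and $v\in r_2(A')$ are nonnegatively correlated, and so are their complements. This follows from independence in one setting and from Harris' inequality in the other. Hence
$$
\Phi(S,\emptyset)\ge\sum_{v\in T_1}\Pr[v\in r_1(S)]\,\alpha_2(v)\ge\tfrac12\,\mathbb E|r_1(S)\cap T_1| .
$$
This bounds $\sigma_1$, and $\sigma_2$ is symmetric.

Let $\beta^+(v)$ and $\beta^-(v)$ be the probabilities that both initial cascades reach $v$ and that neither does. Put $\beta=\beta^++\beta^-$, so that $\sum_v\beta(v)=\Phi(\emptyset,\emptyset)\le\mathrm{OPT}$.

On $T_0$ we have $\beta\ge\alpha_1\alpha_2+(1-\alpha_1)(1-\alpha_2)\ge\frac12$. So a vertex of $T_0$ contributes at most $2\beta(v)$ to the left-hand side.

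Suppose that $v\in T_1$ ends up balanced and is not in $r_1(S_1)\setminus r_1(I_1)$. Then either $v\in r_1(I_1)$, or no campaign reaches $v$. Since $\beta^+(v)\ge\alpha_1(v)/2$, this has probability at most $\alpha_1(v)+\beta^-(v)\le2\beta(v)$. The same argument applies to $T_2$. Summing over $v$ proves the lemma. ∎

**Proposition 5.** *In the heterogeneous setting, $\mathrm{WATCH}\le6\,\mathrm{OPT}$.*

*Proof.* Condition on the observation, which fixes $S_1$ and $S_2$. By (F) and the independence of the campaigns, the edges of campaign $i$ with tail outside $r_i(I_i)$ keep their original distribution. The vertices of $r_i(S_i)\setminus r_i(I_i)$ are reached through these edges only. So the $i$th term in Lemma 4 is at most $\sigma_i\le2\,\mathrm{OPT}$. ∎

We now state the main upper bound.

**Proposition 6.** *In both settings, and for all $1\le k\le n$,*
$$
\mathrm{PROPHET}\le O\bigl((n/k)^{1/3}\ln^2(en)\bigr)\cdot\mathrm{OPT}.
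$$
*For $k=1$ the factor is $O(n^{1/3}\ln^{2/3}(en))$.*

By Lemma 4 it suffices to study one campaign. From now on, fix edge probabilities $p_e$ and a target set $T\subseteq V$, and write $F(S)=|r(S)\cap T|$. Let $P$ be the distribution of the live edges.

**Proposition 7.** *Let $\sigma=\max_{|S|\le k}\mathbb EF(S)$. Then*
$$
\mathbb E\max_{|S|\le k}F(S)\le576\,(n/k)^{1/3}\ln^2(en)\cdot\sigma .
$$

The instance of Proposition 2, with $T=V$, shows that this is tight up to the logarithms.

The proof needs four lemmas. The first shows that slightly lowering the odds of every edge makes large cascades exponentially rare. The second shows that a small sample of targets hardly notices this change. Since a small sample does notice a large cascade, the third concludes that very large cascades were rare to begin with. The fourth removes vertices of high expected spread.

**Step 1: lower the odds.** For $\eta>0$, let $Q$ be the distribution in which the edges are independently live with probabilities
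$$
q_e=\frac{p_e\exp(-\eta)}{1-p_e+p_e\exp(-\eta)} .
$$

**Lemma 8.** *Suppose that $\theta>0$ and $\mathbb E_PF(\{v\})\le\theta$ for every vertex $v$. Then every set $S$ satisfies*
$$
\mathbb E_Q\exp\bigl(\eta F(S)/\theta\bigr)\le\exp(\eta|S|).
$$

*Proof.* Start with $A=S$. While some unexamined edge leads from $A$ to $V\setminus A$, examine the first such edge in a fixed order, and add its head to $A$ if it is live.

Let $M_t$ be the expectation of $F(S)$ when the first $t$ examined edges have their observed states and all other edges are drawn from $P$. Then $M_0\le|S|\theta$, and the final value of $M_t$ is $F(S)$. It suffices to show that $\exp(\eta M_t/\theta)$ is a supermartingale when the examined edges are drawn from $Q$.

Suppose that the next edge is $(u,v)$, with probability $p$ and state $\xi\in\{0,1\}$. Then $M_{t+1}-M_t=d(\xi-p)$, where $d$ is the difference between the values of $M_{t+1}$ for $\xi=1$ and $\xi=0$.

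All of $A$ is reached without this edge. So making it live adds only vertices that $v$ reaches by a path avoiding $A$. No edge of such a path has been examined. Hence $0\le d\le\mathbb E_PF(\{v\})\le\theta$.

Put $\lambda=\eta d/\theta\in[0,\eta]$ and $g(s)=\mathbb E_P\exp(-s(\xi-p))$. The function $g$ is convex and $g'(0)=0$, so it is nondecreasing for $s\ge0$. The law of $\xi$ under $Q$ has density $\exp(-\eta(\xi-p))/g(\eta)$ with respect to its law under $P$. Therefore
$$
\mathbb E_Q\exp(\lambda(\xi-p))=\frac{g(\eta-\lambda)}{g(\eta)}\le1 ,
$$
which completes the proof. ∎

**Step 2: search backwards.** Let $B(x)$ be the set of vertices from which $x$ is reachable by live edges.

**Lemma 9.** *Fix $X\subseteq V$, and let $P_X$ and $Q_X$ be the laws of $(B(x))_{x\in X}$ under $P$ and $Q$. Then*
$$
\mathrm{KL}(P_X\,\|\,Q_X)\le\frac{\eta^2}{2}\sum_{x\in X}\mathbb E_P|B(x)| .
$$

*Proof.* For each $x\in X$ in turn, grow a set from $\{x\}$. Examine, one at a time, edges that enter the current set from outside, and add the tail whenever the edge is live. Answers from earlier searches are reused. This determines all sets $B(x)$. Every live edge examined adds a vertex to one of them, so at most $\sum_x|B(x)|$ live edges are examined.

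The relative entropy of a single edge is
$$
p_e\eta+\ln\bigl(1-p_e+p_e\exp(-\eta)\bigr)\le p_e\bigl(\eta-1+\exp(-\eta)\bigr)\le p_e\eta^2/2 .
$$
By the chain rule, the sequence of answers has relative entropy at most
$$
\frac{\eta^2}2\sum_ep_e\,P[e\text{ is examined}].
$$
The decision to examine an edge for the first time does not depend on its state. So the sum is the expected number of live edges examined. The data-processing inequality completes the proof. ∎

**Step 3: sample the targets.** We now combine the two lemmas.

**Lemma 10.** *Let $1\le k\le n$. Suppose that the graph has at most $n$ vertices and that $\mathbb E_PF(\{v\})\le\theta$ for every vertex $v$. Then*
$$
\mathbb E_P\max_{|S|\le k}F(S)\le5k\theta\,(n/k)^{1/3}\ln^{2/3}(en/k).
$$

*Proof.* We may assume $T\neq\emptyset$, and then $\theta\ge1$. Set
$$
\ell=\ln(en/k)\ge1,\qquad\eta=(k\ell/n)^{1/3}\le1,\qquad\rho=\frac{\eta}{2\theta}.
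$$
Let $X$ contain each target with probability $\rho$, independently of the other targets and of the edges. Define
$$
Y=\max_{|S|\le k}|r(S)\cap X| .
$$
Since $x\in r(S)$ exactly when $S$ meets $B(x)$, the value $Y$ is a function of $X$ and $(B(x))_{x\in X}$. We apply (1) to the two laws of these data.

First, a set that maximizes $F$ can be chosen without looking at $X$. Hence
$$
\mathbb E_PY\ge\rho\,\mathbb E_P\max_{|S|\le k}F(S).
$$

Second, for a fixed $S$ with $|S|\le k$, Lemma 8 gives
$$
\mathbb E_Q\,e^{|r(S)\cap X|}=\mathbb E_Q\bigl(1+(e-1)\rho\bigr)^{F(S)}\le\mathbb E_Q\,e^{\eta F(S)/\theta}\le e^{k}.
$$
There are at most $(en/k)^k=e^{k\ell}$ such sets, so $\ln\mathbb E_Qe^Y\le k\ell+k\le2k\ell$.

Third, counting reachable pairs in two ways gives
$$
\sum_{x\in T}\mathbb E_P|B(x)|=\sum_{v}\mathbb E_PF(\{v\})\le n\theta .
$$
The set $X$ has the same law in both experiments. By Lemma 9, averaged over $X$, the relative entropy of the data is at most $\frac12\eta^2\rho\,n\theta=\frac14\eta^3n=\frac14k\ell$.

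Inequality (1) now yields
$$
\mathbb E_P\max_{|S|\le k}F(S)\le\frac{9k\ell}{4\rho}=\frac92\,k\theta\,(n/k)^{1/3}\ell^{2/3},
$$
as required. ∎

**Step 4: remove the influential vertices.** For $k=1$ we can apply Lemma 10 with $\theta=\sigma$. For larger $k$ we need $\theta$ close to $\sigma/k$. We obtain it by deleting the cascades of the adaptive greedy policy of [12]. This step belongs to the single-campaign theory of Section 2. We include a direct proof, and make no attempt to optimize its logarithm.

For $A\subseteq V$, let $h(v,A)$ be the expected number of targets that $v$ reaches in a fresh cascade on $G-A$, with $h(v,A)=0$ for $v\in A$. This quantity is nonincreasing in $A$. Let $R_0=\emptyset$. For $j=1,\dots,k$, let $s_j$ maximize $h(\cdot,R_{j-1})$, and put
$$
\theta_j=h(s_j,R_{j-1}),\qquad R_j=R_{j-1}\cup r(\{s_j\}).
$$
Note that $\sigma\ge\theta_1\ge\dots\ge\theta_k$.

**Lemma 11.** *For every $j\le k$ we have $\mathbb E\theta_j\le96\,\sigma\ln(en)/j$.*

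*Proof.* Let $c_i(v)$ be the expected number of targets reached from both $s_i$ and $v$ in one fresh sample of the edges of $G-R_{i-1}$. By (F), the conditional expectation of $h(v,R_i)$, given the first $i-1$ steps, is the expected number of targets of that graph reached from $v$ but not from $s_i$. That is,
$$
c_i(v)=\mathbb E\bigl[h(v,R_{i-1})-h(v,R_i)\mid\text{first }i-1\text{ steps}\bigr].
$$

Put $L=2+6\ln n$. We claim that, with probability at least $1-1/n$,
$$
\sum_{i=a}^kc_i(v)\le L\theta_a\qquad\text{for all }v\in V\text{ and }a\le k.\tag{3}
$$
Fix $v$ and $a$, and condition on the first $a-1$ steps. If $\theta_a=0$, all terms vanish. Otherwise, for $i\ge a$, let
$$
\Delta_i=\frac{h(v,R_{i-1})-h(v,R_i)}{\theta_a}.
$$
These numbers are nonnegative and sum to at most 1. Since $e^{-x}\le1-x/2$ on $[0,1]$, the conditional expectation of $e^{-\Delta_i}$ is at most $\exp(-c_i(v)/(2\theta_a))$. Hence
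$$
\mathbb E\exp\sum_{i=a}^k\Bigl(\frac{c_i(v)}{2\theta_a}-\Delta_i\Bigr)\le1 .
$$
By Markov's inequality, (3) fails for this $v$ and $a$ with probability at most $e^{1-L/2}=n^{-3}$. A union bound proves the claim.

Now fix an outcome that satisfies (3), so that all $s_i$ and $R_i$ are fixed. Let $J$ be an interval of indices that starts at $a$ and on which $\theta_i\ge\theta_a/2>0$. Draw one new, independent set of live edges. For $i\in J$, let $D_i$ be the set of targets that $s_i$ reaches through these edges in $G-R_{i-1}$. With expectations over the new edges,
$$
\mathbb E|D_i|=\theta_i,\qquad\mathbb E|D_i\cap D_{i'}|\le c_i(s_{i'})\quad\text{for }i<i' .
$$
Let $N_x$ count the sets $D_i$, $i\in J$, that contain $x$. Then $\sum_x\mathbb EN_x\ge|J|\theta_a/2$, and (3) gives $\sum_x\mathbb EN_x^2\le(1+2L)|J|\theta_a$. The union of the $D_i$ is reached from at most $k$ fixed seeds. So, by the Cauchy–Schwarz inequality,
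$$
\sigma\ge\sum_x\Pr[N_x\ge1]\ge\frac{(\sum_x\mathbb EN_x)^2}{\sum_x\mathbb EN_x^2}\ge\frac{|J|\theta_a}{K},\qquad\text{where }K=4(1+2L).
$$

Suppose that $\theta_j>0$. For $m\ge0$, the indices $i\le j$ with $2^m\theta_j\le\theta_i<2^{m+1}\theta_j$ form such an interval, if there are any. Their number is thus at most $K\sigma/(2^m\theta_j)$. Summing over $m$ gives $\theta_j\le2K\sigma/j$.

The outcomes that violate (3) add at most $\sigma/n\le\sigma/j$ to $\mathbb E\theta_j$. Since $2K+1=41+96\ln n$, the lemma follows. ∎

We can now prove the two propositions.

*Proof of Proposition 7.* By (F), we have $\mathbb E|R_k\cap T|=\sum_{j\le k}\mathbb E\theta_j$. Also by (F), the targets outside $R_k$ are reached only by paths in $G-R_k$, and given the $k$ steps the edges of that graph have their original distribution. Every vertex has expected spread at most $\theta_k$ there. Applying Lemma 10 to $G-R_k$, and then Lemma 11, we get
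$$
\begin{aligned}
\mathbb E\max_{|S|\le k}F(S)&\le\sum_{j=1}^k\mathbb E\theta_j+5k\,\mathbb E[\theta_k]\,(n/k)^{1/3}\ln^{2/3}(en/k)\\
&\le96\,\sigma\ln(en)\Bigl(\ln(ek)+5(n/k)^{1/3}\ln^{2/3}(en/k)\Bigr)\\
&\le576\,\sigma\,(n/k)^{1/3}\ln^2(en),
\end{aligned}
$$
which is the claimed bound. ∎

*Proof of Proposition 6.* Apply Lemma 4 to the pair chosen by the prophet. The $i$th term is at most $\mathbb E\max_{|S|\le k}|r_i(S)\cap T_i|$. Bound it by Proposition 7 and use $\sigma_i\le2\,\mathrm{OPT}$. For $k=1$, use Lemma 10 with $\theta=\sigma_i$ instead. ∎

## 6 Conclusion

We determined how much a platform can gain by watching two campaigns before it balances them. For independent campaigns the gain is at most a constant, so Cover remains a constant-factor approximation against this stronger benchmark. For correlated campaigns the worst-case gain is $(n/k)^{1/3}$ up to logarithmic factors, so no seeding fixed in advance has such a guarantee. In the worst case, one round of one campaign is then worth nearly as much as knowing every coin.

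Several questions remain. If only the final exposures are seen, our bounds place the exponent between $1/4$ and $1/3$. We do not know whether the logarithms in Proposition 7 are necessary. Finally, it would be interesting to know whether a polynomial gain survives when the coins are only partly correlated.
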